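\documentclass[letterpaper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\indic}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\LIS}{\mathrm{LIS}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\def\eps{\epsilon}

\begin{document}

\title{A formula for the limiting length of a repetition-free\\
longest common subsequence of random sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

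\begin{abstract}
Let $R$ be the largest length of a common subsequence without repeated symbols of two independent, uniformly random sequences of length $n$ over a $k$-ary alphabet. Fernandes and Kiwi showed that the critical regime is $n=\frac12\rho k\sqrt{k}$, and that in this regime $R/k$ is asymptotically at least $1-e^{-\rho}$. We determine the limit of $R/k$ for every fixed $\rho>0$. It is given by a variational formula of M\'ezard--Parisi type, built from the longest increasing subsequence of a hierarchically thinned Poisson process.

The formula also bounds the expectation of $R$ from above for all $n$ and $k$, up to an additive $7\sqrt{k}$. It yields a variational expression for the sharp threshold, of order $k\sqrt{k}$, at which the two sequences come to share a permutation of the alphabet. For every $\rho>0$ below this threshold, the simplest (replica symmetric) case of the formula is strictly larger than the limit.
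\end{abstract}

\section{Introduction}\label{intro}
Comparing two genomes is harder when genes occur in several copies. In the exemplar model of Sankoff~\cite{Sankoff99}, one keeps a single representative of each gene family, chosen so that the two genomes look as similar as possible. When similarity is measured by the length of a Longest Common Subsequence (LCS), this leads to the \emph{repetition-free} LCS problem of Adi et al.~\cite{Adi}: given two sequences, find a longest common subsequence in which no symbol occurs twice. Adi et al.\ proved that the problem is APX-hard, and tested approximation algorithms for it on random instances.

To decide whether an observed similarity is significant, one needs to know how similar unrelated sequences are. Let $R_n$ be the length of a repetition-free LCS of two independent, uniformly random sequences of length $n$ over an alphabet of size $k$. If repetitions are allowed and $k$ is large, the length is about $2n/\sqrt{k}$, by a theorem of Kiwi, Loebl, and Matou\v{s}ek~\cite{KLM}. Fernandes and Kiwi~\cite{FK} proved that $\E R_n\sim 2n/\sqrt{k}$ as well when $\sqrt{k}\ll n\ll k\sqrt{k}$. They also proved that $R_n=k$ with high probability when $n=(\frac12+\xi)k\sqrt{k}\ln k$ with $\xi>0$. In between lies the regime $n=\frac12\rho k\sqrt{k}$, where both the order of the symbols and the ban on repetitions matter. There they obtained the bound $\liminf \E R_n/k\geq 1-e^{-\rho}$. In this work we determine the limit in that regime.

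The answer requires some notation. Suppose that random variables are revealed in rounds $0,1,\ldots,h$, called \emph{levels}, and let $\calF_j$ be the information available after level $j$. Given positive \emph{exponents} $m_1,\ldots,m_h$, the \emph{hierarchical average} $\T(Y)$ of an $\calF_h$-measurable variable $Y$ is defined by
\begin{equation}\label{eqn:T}
Y_h=Y,\qquad Y_{j-1}=\frac{1}{m_j}\ln\E\left(e^{m_jY_j}\mid\calF_{j-1}\right),\qquad \T(Y)\eqdef\E Y_0 .
\end{equation}
A \emph{trial} $\zeta$ consists of a depth $h\geq0$, exponents $0<m_1<\cdots<m_h$, a number $a>0$, and a measurable function $s\colon[0,1]^{h+1}\to\{0,1\}$. A \emph{copy} of $s$ is a variable $s(\omega_0,\ldots,\omega_h)$, where the $\omega_j$ are fresh independent uniform variables and $\omega_j$ is revealed at level $j$. Let $S,S_1,S_2,\ldots$ be independent copies, let $\pi$ be a Poisson variable of mean $a$ revealed at level $0$, and put
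\[
W=\prod_{i=1}^{\pi}(1-S_i).
\]
Next, reveal at level $0$ a Poisson process of intensity $1$ on $[0,t]^2$. Give each of its points $p$ an independent copy $W_p$ of $W$, and call $p$ \emph{open} if $W_p=1$. A \emph{chain} is a set of points that can be listed with both coordinates strictly increasing. Let $O_t$ be the number of open points and $L_t$ the size of a largest chain of open points. Define
\[
\Lambda(\zeta)\eqdef\lim_{t\to\infty}\frac{\T(L_t-O_t)-\T(-O_t)}{2t},
\qquad
\Theta(\zeta)\eqdef 1+(1+a)\,\T(-W)-a\,\T\bigl(-W(1-S)\bigr).
\]
The limit exists and lies in $(0,1]$, by Lemma~\ref{lem:uniform} below. Informally, a point is a pair of equal symbols, $S_i$ says whether another pair with that symbol is in use, and $W$ says whether the symbol is still available. Finally, let
\begin{equation}\label{eqn:formula}
r(\rho)\eqdef\inf_{\zeta}\bigl\{\rho\,\Lambda(\zeta)+\Theta(\zeta)\bigr\},
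\end{equation}
where the infimum is over all trials of all depths. Our main result is the following.

\begin{theorem}\label{th:main}
The function $r$ has these two properties:
\begin{itemize}
\item If $k\to\infty$ and $n=(\frac12\rho+o(1))k\sqrt{k}$ for a fixed $\rho>0$, then $\E R_n/k\to r(\rho)$. Moreover, for every $\xi>0$ and all sufficiently large $k$,
\[
\PP\bigl(|R_n-r(\rho)k|\geq\xi k\bigr)\leq 8e^{-\xi^2k}.
\]
\item For all positive integers $n$ and $k$, we have $\E R_n\leq k\,r\bigl(2n/k^{3/2}\bigr)+7\sqrt{k}$.
\end{itemize}
\end{theorem}

We know no closed form for $r$, and we do not know whether the infimum is attained. Nevertheless, the formula locates the point at which the whole alphabet is used, and particular trials give explicit bounds. Let
\[
\rho^*\eqdef\sup_\zeta\frac{1-\Theta(\zeta)}{\Lambda(\zeta)},
\qquad
r_0(\rho)\eqdef\inf_{0<q\leq1}\bigl\{\rho\sqrt{q}+1-q+q\ln q\bigr\}.
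\]
The function $r_0$ is the infimum in~\eqref{eqn:formula} restricted to trials of depth $0$. Physicists would call it the replica symmetric prediction.

\begin{theorem}\label{th:threshold}
The threshold $\rho^*$ and the function $r$ satisfy:
\begin{itemize}
\item $2\ln2\leq\rho^*\leq2$. If $k\to\infty$ and $n=(\frac12\rho+o(1))k\sqrt{k}$, then $\PP(R_n=k)$ tends to $0$ for $0<\rho<\rho^*$ and to $1$ for $\rho>\rho^*$.
\item If $0<\rho\leq2$, $q,z\in(0,1)$, and $v=qz/(1-qz)$, then
\begin{equation}\label{eqn:explicit}
\rho-\frac{\rho^2}{4}\ \leq\ r(\rho)\ \leq\ 1-\frac{\ln(1+v)+v\ln(1/q)-\rho\sqrt{vz}}{\ln(1/(1-z))}.
\end{equation}
\item If $0<\rho<\rho^*$, then $r(\rho)<r_0(\rho)$.
\end{itemize}
\end{theorem}

Thus $1-e^{-\rho}$ is never the limit, and the factor $\ln k$ in the third regime of~\cite{FK} is not needed. For instance, $q=1/2$ and $z=3/5$ give $0.75\leq r(1)\leq0.84$, whereas $1-e^{-1}<0.64$.

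Formulas of the shape~\eqref{eqn:formula} were predicted by M\'ezard and Parisi~\cite{MP} for spin systems on sparse random graphs. The corresponding upper bounds are due to Franz and Leone~\cite{FL} and Panchenko and Talagrand~\cite{PT}, following Guerra~\cite{Guerra}. Matching lower bounds came only recently, for classes of diluted Ising and Potts models, in work of OpenAI~\cite{OpenAI} and Panchenko~\cite{Pan26a,Pan26b}; see also~\cite{FdS}. These are the results closest to ours. Our setting differs in that a solution is a path in the plane, and the matches of a symbol form a product set rather than a set of independent points.

We borrow several ideas. The upper bound uses the interpolation of~\cite{FL,PT}, with each symbol treated as a clause. For the lower bound we confine the path to blocks along the diagonal and add one block at a time, in the manner of Aizenman, Sims, and Starr~\cite{ASS}. This requires a decoupling statement. The idea of enriching a model with a deep hierarchy of weak fields, and ignoring exceptional depths, comes from Mourrat~\cite{Mourrat} and from recent work such as~\cite{OpenAI,Interp}. We claim no priority for this principle, but we prove in full the version that we need. The proof uses a variant of the pinning lemma (see~\cite{Montanari,Eldan}), and passes from pairs to tuples as in~\cite{BCO}. To remove the blocks we adapt an argument of Alexander~\cite{Alexander}, and show that the limit defining $\Lambda$ is approached uniformly over all trials.

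\medskip\noindent
\textbf{Organization: }
Section~\ref{sec:averages} collects the properties of hierarchical averages. Section~\ref{sec:chains} restates the problem in terms of chains of random points and proves the uniform estimate for $\Lambda$. Section~\ref{sec:distrib} contains the decoupling statement. In Section~\ref{sec:bounds} we prove matching upper and lower bounds, which give Theorem~\ref{th:main}. Theorem~\ref{th:threshold} is derived in Section~\ref{sec:threshold}.

\section{Background on hierarchical averages}\label{sec:averages}
Every variable to which we apply~\eqref{eqn:T} has finite exponential moments of all orders. We use the following standard facts throughout.

\begin{lemma}\label{lem:basic}
Hierarchical averages have the following properties.
\begin{enumerate}[(a)]
\item\label{it:mono} Each $Y_j$ is nondecreasing in $Y$ and in the exponents, and $\T(Y)\geq\E Y_j$. If $Z$ is $\calF_0$-measurable, then $\T(Y+Z)=\T(Y)+\E Z$. Consecutive levels with equal exponents may be merged.
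\item\label{it:add} Suppose that, given $\calF_0$, the remaining variables split into two independent families, one determining $Y$ and the other $Z$. Then $\T(Y+Z)=\T(Y)+\T(Z)$.
\item\label{it:tilt} Let $Q$, the \emph{tilt by $Y$}, be the probability measure with density $\prod_{j=1}^he^{m_j(Y_j-Y_{j-1})}$. Then the variables $(Y+Z)_j-Y_j$ obey the recursion~\eqref{eqn:T} for $Z$ under $Q$. In particular, $\T(Y+Z)-\T(Y)$ is the hierarchical average of $Z$ under $Q$.
\item\label{it:scale} If $\delta\leq1$ and each exponent is multiplied by a factor in $[e^{-\delta},e^\delta]$, then $Y_0$ changes by at most $4\delta\|Y\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~(\ref{it:mono}) follows from the definition and Jensen's inequality. Parts~(\ref{it:add}) and~(\ref{it:tilt}) follow by downward induction on $j$; for the latter, note that $e^{m_j(Y_j-Y_{j-1})}$ has conditional mean $1$ given $\calF_{j-1}$. For~(\ref{it:scale}), monotonicity lets us multiply all exponents by the same $c=e^{\pm\delta}$. This replaces $Y_0$ by $(cY)_0/c$, which differs from $Y_0$ by at most $2|1-1/c|\,\|Y\|_\infty$.
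\end{proof}

A hierarchical average can also be written as an ordinary expectation, by means of Ruelle's probability cascades.

\begin{theorem}[{see~\cite{PT} and~\cite[Theorem~2.9]{PanBook}}]\label{th:cascade}
Let $0<m_1<\cdots<m_h<\beta$. There are random positive weights $(w_\alpha)_{\alpha\in\NN^h}$, of total mass $1$, with the following property. Let $Y=Y(\omega_0,\ldots,\omega_h)$, where the $\omega_j$ are independent, $\omega_j$ is revealed at level $j$, and $|Y|$ is at most an integrable function of $\omega_0$. Put $Y(\alpha)=Y(\omega_0,\omega^{\alpha_1},\omega^{\alpha_1\alpha_2},\ldots,\omega^{\alpha})$, where the variables indexed by words of length $j$ are copies of $\omega_j$, all independent of each other and of the weights. Then
\[
\T(Y)=\frac1\beta\,\E\ln\sum_\alpha w_\alpha e^{\beta Y(\alpha)}.
\]
\end{theorem}

\section{Some background on chains of random points}\label{sec:chains}
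Let $\LIS_t$ be the size of a largest ch in a Poisson process of intensity $1$ on $[0,t]^2$. It is classical that $\E\LIS_t/t\to2$ (see~\cite{AD}). Sepp\"al\"ainen~\cite{Sep} proved that, for $x\geq2$,
\[
-\lim_{t\to\infty}t^{-1}\ln\PP(\LIS_t\geq xt)=U(x)\eqdef 2x\cosh^{-1}(x/2)-2\sqrt{x^2-4}.
\]
Since $\PP(\LIS_t\geq j)\leq t^{2j}/j!^2$, Varadhan's lemma applies, and for $m>0$ it gives
\begin{equation}\label{eqn:mgf}
\lim_{t\to\infty}t^{-1}\ln\E e^{m\LIS_t}=\sup_{x\geq2}\{mx-U(x)\}=4\sinh(m/2).
\end{equation}
We need~\eqref{eqn:mgf} only for Theorem~\ref{th:threshold}.

It is convenient to make the symbols independent. Let $\tR$ be defined as $R_n$ is, but with the two lengths replaced by independent Poisson variables of mean $n$. Equivalently, put $t=n/\sqrt{k}$, and give each symbol two independent Poisson processes $X,Y$ of intensity $1/\sqrt{k}$ on $[0,t]$, which mark its positions in the two sequences. Call $X\times Y$ the \emph{match set} of the symbol. The $k$ match sets are independent, and $\tR$ is the largest number of them that one chain can meet.

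\begin{lemma}\label{lem:poisson}
For all $x\geq0$ we have $\PP(|R_n-\E\tR|\geq x)\leq8e^{-2x^2/k}$. Hence $|\E R_n-\E\tR|\leq6\sqrt{k}$.
\end{lemma}
\begin{proof}
Changing one match set changes $\tR$ by at most $1$. By the bounded differences inequality, each tail of $\tR-\E\tR$ is therefore at most $e^{-2x^2/k}$. A Poisson variable with integer mean $n$ has median $n$. So, by monotonicity in the two lengths, $\PP(R_n\geq y)\leq4\PP(\tR\geq y)$ and $\PP(R_n\leq y)\leq4\PP(\tR\leq y)$ for every $y$. This proves the first claim, and the second follows by integration.
\end{proof}

Next we discretize. Divide a square of side $t=J\eta$ into $J^2$ \emph{cells} of side $\eta\leq1$. A \emph{staircase} is a set of cells that is strictly increasing in both coordinates; we identify it with the union of its cells. There are at most $4^J$ staircases. For a Poisson process of intensity $1$ on the square, define two error terms:
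\begin{itemize}
\item $\Delta_1$ is the maximum, over chains, of the number of points that share a row or a column of cells with their successor in the chain;
\item $\Delta_2$ is the maximum, over staircases, of the number of points in the staircase minus the number of its occupied cells.
\end{itemize}
Deleting at most $\Delta_1$ points from a chain leaves points in distinct cells of a staircase. Deleting at most $\Delta_2$ points from a set of points in a staircase leaves a chain.

\begin{lemma}\label{lem:cells}
We have $\E\Delta_1\leq3+12\eta^{1/3}t$ and $\E\Delta_2\leq6\eta t$.
\end{lemma}
\begin{proof}
There is a chain made of $j\geq\Delta_1/4$ consecutive disjoint pairs, such that either every pair lies in a row or every pair lies in a column. For a given $j$, the expected number of such chains is at most $2\frac{(\eta t)^j}{j!}\frac{t^{2j}}{(2j)!}$. Hence, with $x=(e\eta)^{1/3}t$,
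\[
\E e^{\Delta_1/4}\leq2\sum_{j\geq0}\frac{x^j}{j!}\,\frac{x^{2j}}{(2j)!}\leq2e^{2x}.
\]
If $Z$ is the number of points in a cell, then $\E(e^{Z-1}\indic_{Z\geq2})\leq9\eta^4$. Summing over staircases all of whose cells contain at least two points,
\[
\E e^{\Delta_2}\leq\sum_{j\geq0}\binom{J}{j}^2(9\eta^4)^j\leq(1+3\eta^2)^{2J}\leq e^{6\eta t}.
\]
Both claims now follow from Jensen's inequality.
\end{proof}

Given a trial, let $\T^*$ be the hierarchical average under the tilt by $-O_t=-\sum_pW_p$, so that $\T^*(Z)=\T(Z-O_t)-\T(-O_t)$. This tilt does not affect level $0$, and it acts separately on the variables attached to each point. Under it, the points still form a Poisson process with independent, identically distributed marks, whose law does not depend on $t$. By additivity,
\begin{equation}\label{eqn:Ot}
\T(-O_t)=t^2\,\T(-W).
\end{equation}
Let $L^\eta_t$ be the largest number of open points in a staircase. The point of the next lemma is that its error term does not depend on the trial.

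\begin{lemma}\label{lem:uniform}
For every trial $\zeta$, the limit $\Lambda(\zeta)$ exists, lies in $(0,1]$, and satisfies $\T^*(L_t)\leq2t\Lambda(\zeta)$ for all $t$. Moreover, there is an absolute constant $C$ such that, for $\eta\leq1$, $J\geq2$, and $b=J\eta$,
\[
\T^*(L^\eta_b)\geq2b\Lambda(\zeta)-12\eta^{1/3}b-C\sqrt{J\ln J}.
\]
\end{lemma}
\begin{proof}
Chains in consecutive diagonal squares can be concatenated, so the nondecreasing function $\T^*(L_t)$ is superadditive. This gives the limit and the first inequality. We have $L_t\leq\LIS_t$, and the points with $\pi=0$ are always open. Hence $e^{-a/2}\leq\Lambda\leq1$.

For a rectangle of $p\times q$ cells, let $\bar L$ be the largest size of a staircase all of whose cells contain an open point, and put $G(p,q)=\T^*(\bar L)$. The function $G$ is symmetric and superadditive, so
\begin{equation}\label{eqn:reflect}
2G(p,J-p)\leq G(J,J)\leq\T^*(L_b^\eta).
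\end{equation}
For $\eps>0$, obtain $\T^\eps$ from $\T^*$ by raising every exponent smaller than $\eps$ to $\eps$, and replacing the final expectation $\E Y_0$ by $\eps^{-1}\ln\E e^{\eps Y_0}$. The underlying measure is left unchanged. Then $\T^\eps\geq\T^*$, and $\T^\eps$ is additive over disjoint rectangles. Minkowski's inequality, applied once per level, gives for any finite family $Y^1,\ldots,Y^I$
\begin{equation}\label{eqn:union}
\T^\eps\bigl(\max_iY^i\bigr)\leq\eps^{-1}\ln\sum_ie^{\eps\T^\eps(Y^i)}\leq\max_i\T^\eps(Y^i)+\eps^{-1}\ln I .
\end{equation}

Consider a rectangle with at most $J$ rows. Let $j$ be the last level with $m_j<\eps$, or $j=0$ if there is none. Deleting a row lowers $\bar L$ by $0$ or $1$. So the variable $\bar L_j$ of~\eqref{eqn:T} changes by at most $1$ when the data of one row are changed. The rows are independent, and the exponential form of the bounded differences inequality yields
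\begin{equation}\label{eqn:rows}
\T^\eps(\bar L)=\eps^{-1}\ln\E e^{\eps\bar L_j}\leq\E\bar L_j+\eps J/8\leq\T^*(\bar L)+\eps J/8 .
\end{equation}

Now take a staircase in a square of $MJ\times MJ$ cells. Choose a monotone lattice path across the square that visits the lower left and upper right corners of each cell of the staircase. Cut this path into $2M$ pieces of $J$ steps. The pieces span disjoint rectangles of shapes $p\times(J-p)$, which together contain all but at most $2M$ cells of the staircase. There are at most $(J+1)^{2M}$ possible lists of rectangles. By~\eqref{eqn:reflect}, \eqref{eqn:union}, and~\eqref{eqn:rows},
\[
G(MJ,MJ)\leq2M\left(1+\frac{\ln(J+1)}{\eps}+\frac{\eps J}{8}+\frac12\T^*(L_b^\eta)\right).
\]
Since $\Delta_1$ is known at level $0$, Lemma~\ref{lem:cells} gives $\T^*(L_{Mb})\leq G(MJ,MJ)+3+12\eta^{1/3}Mb$. Divide by $M$, let $M\to\infty$, and take $\eps=\sqrt{(\ln J)/J}$.
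\end{proof}

\section{Distribution of blocks under a weak perturbation}\label{sec:distrib}
In the proof of the lower bound, a solution will be a list $\sigma=(\sigma_1,\ldots,\sigma_N)$ of staircases, one for each diagonal block. The coordinates of a good solution are correlated, whereas a trial supplies only independent copies. We show here that, after a weak perturbation, randomly chosen coordinates may be treated as independent.

In this section $\calS$ is an arbitrary finite set. A \emph{tree} consists of exponents $0<m_1<\cdots<m_h$ and a measurable function from $[0,1]^{h+1}$ to $\calS$. Copies of a tree are defined as in Section~\ref{intro}.

\begin{proposition}\label{prop:decouple}
Let $\beta,\eps>0$, and let $\Psi$ be a finite set of functions $\psi\colon\calS^d\to\RR$, where $d$ may depend on $\psi$. There are exponents $m_1<\cdots<m_{D+1}$ with $m_D=\beta$, and a random function $V\colon\calS\to(-\infty,0]$ built from variables revealed at levels $1,\ldots,D+1$, such that $\E\|V\|_\infty\leq\eps$ and the following holds for all sufficiently large $N$.

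For $H\colon\calS^N\to\RR$ put
\[
F(H)=\T\Bigl(H(\sigma)+\sum_{i=1}^NV_i(\sigma_i)\Bigr),
\]
where the $V_i$ are independent copies of $V$, and $\sigma$ is an independent uniform element of $\calS^N$ revealed at level $D$. Then for every $H$ there is a random tree such that, for all $\psi\in\Psi$,
\[
\Bigl|\,\E F\bigl(H+\psi(\sigma_{i_1},\ldots,\sigma_{i_d})\bigr)-F(H)-\E\,\T\bigl(\psi(X^1,\ldots,X^d)\bigr)\Bigr|\leq\eps .
\]
Here $i_1,\ldots,i_d$ are independent uniform indices, $X^1,\ldots,X^d$ are independent copies of the tree, and the last expectation is over the choice of the tree.
\end{proposition}

We first describe the perturbation for given exponents $m_1<\cdots<m_{D+1}$. Let $\calK_{D+1}=\calS$, and let $\calK_j$ be the space of probability measures on $\calK_{j+1}$ with the weak topology. All these spaces are compact and metrizable. A \emph{probe} of level $j$ is a bounded measurable function $f(x;\xi_j,\ldots,\xi_{D+1})$, where $x\in\calS$ and the \emph{marks} $\xi_p$ lie in $[0,1]$. Put $u_{D+1}=e^{m_{D+1}f}$ and, for $p>j$ and $\mu\in\calK_{p-1}$,
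\begin{equation}\label{eqn:signature}
u_{p-1}(\mu;\xi_j,\ldots,\xi_{p-1})=\Bigl(\iint u_p(x;\xi_j,\ldots,\xi_p)\,\mu(dx)\,d\xi_p\Bigr)^{m_{p-1}/m_p}.
\end{equation}
The \emph{signature} of $f$ is the continuous function $u^f=\int u_j(\,\cdot\,;\xi_j)\,d\xi_j$ on $\calK_j$.

\begin{lemma}\label{lem:dense}
The signatures of nonpositive probes of level $j$ span a dense subspace of $C(\calK_j)$.
\end{lemma}
\begin{proof}
Adding a constant to a probe multiplies its signature by a positive constant, so we may ignore the sign condition. The mark $\xi_j$ can be used to choose between two probes. Hence the set $\calC_j$ of signatures is a convex cone containing $1$. The cone $\calC_{D+1}$ consists of all positive functions on $\calS$, and we proceed by downward induction.

For $u\in C(\calK_{j+1})$ write $\hat u(\mu)=\int u\,d\mu$, and let $\theta=m_j/m_{j+1}\in(0,1)$. If $u\in\calC_{j+1}$, then $(1+y\hat u)^\theta\in\calC_j$ for all $y\geq0$. None of the coefficients $\binom{\theta}{d}$ vanishes. Differentiating at $y=0$ therefore shows that every power $\hat u^d$ is in the closed span of $\calC_j$. By polarization, so is every product $\hat u_1\cdots\hat u_d$ with $u_1,\ldots,u_d\in\calC_{j+1}$. By the induction hypothesis, this extends to arbitrary continuous $u_1,\ldots,u_d$. The Stone--Weierstrass theorem finishes the proof.
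\end{proof}

A \emph{type} is a triple $(q,j,f)$, where $1\leq q<j\leq D+1$ and $f$ is a nonpositive probe of level $j$. Fix a finite set of types and a number $\kappa>0$. Let $\varrho$ be the probability density proportional to $(y-\kappa)^3(2\kappa-y)^3$ on $[\kappa,2\kappa]$. Independently for each type, do the following:
\begin{itemize}
\item at level $q$, draw an \emph{intensity} $\lambda$ with density $\varrho$;
\item at level $j$, draw a \emph{count} with the Poisson distribution of mean $\lambda$;
\item create that many copies of $f$, each with its own uniform marks, $\xi_p$ being revealed at level $p$.
\end{itemize}
Let $V$ be the sum of all the probes created. For a fixed set of types, $\E\|V\|_\infty=O(\kappa)$.

Now fix $N$ and $H$. Let $Y=H(\sigma)+\sum_iV_i(\sigma_i)$, and let $Q$ be the tilt by $Y$. In the rest of this section, laws and expectations refer to $Q$ unless we say otherwise, and $\E_j$ and $\Var_j$ are conditional on $\calF_j$. Define $\mu_j(i)\in\calK_j$ by letting $\mu_{D+1}(i)=\sigma_i$, and letting $\mu_j(i)$ be the conditional law of $\mu_{j+1}(i)$ given $\calF_j$.

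Suppose that one more probe $f$ of level $j$ is added at coordinate $i$. By Lemma~\ref{lem:basic}(\ref{it:tilt}) and~\eqref{eqn:signature}, this multiplies $e^{m_jY_j}$ by $u_j(\mu_j(i);\xi_j)$. This is the reason for the definition of a signature. The next lemma says that linear statistics of signatures are essentially decided once the intensities have been drawn.

\begin{lemma}\label{lem:pinning}
Let $(q,j,f)$ be one of the types, and put $\phi_i=\E_{j-1}u^f(\mu_j(i))$. There is a constant $C$, independent of $N$ and $H$, such that for every $\calF_{q-1}$-measurable vector $c\in\RR^N$,
\[
\E_{q-1}\Bigl(\sum_ic_i(\phi_i-\E_q\phi_i)\Bigr)^2\leq C\|c\|_2^2 .
\]
\end{lemma}
\begin{proof}
Let $\lambda_i$ and $n_i$ be the intensity and the count of this type at coordinate $i$. For $q\leq p<j$, regard $Y_p$ as a function of $\lambda=(\lambda_1,\ldots,\lambda_N)$, and let primes denote derivatives in the direction $c$. Probes are bounded, so these functions are smooth, with bounded derivatives on $[\kappa,2\kappa]^N$.

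A Poisson variable $n$ of mean $\lambda$ satisfies $\E(ng(n))=\lambda\E g(n+1)$. Applying this under the untilted measure, together with the remark before the lemma, gives $\E_{j-1}n_i=\lambda_i\phi_i$. Also $0<\phi_i\leq1$, because $f\leq0$. Differentiating the Poisson probabilities in the definition of $Y_{j-1}$, we get
\begin{align*}
m_jY_{j-1}'&=\sum_ic_i(\phi_i-1),\\
m_jY_{j-1}''&=\Var_{j-1}\Bigl(\sum_i\frac{c_in_i}{\lambda_i}\Bigr)-\sum_i\frac{c_i^2\phi_i}{\lambda_i}\ \geq\ -\frac{\|c\|_2^2}{\kappa}.
\end{align*}
For $q<p<j$, differentiating~\eqref{eqn:T} gives
\[
Y_{p-1}'=\E_{p-1}Y_p',\qquad Y_{p-1}''=\E_{p-1}Y_p''+m_p\Var_{p-1}(Y_p').
\]
The variances of martingale increments add up, so
\begin{equation}\label{eqn:hessian}
Y_q''\geq\frac{m_1}{m_j^2}\Var_q\Bigl(\sum_ic_i\phi_i\Bigr)-\frac{\|c\|_2^2}{m_j\kappa}.
\end{equation}

Condition on $\calF_{q-1}$ and on all variables of level $q$ other than $\lambda$. Then $\lambda$ has a density $g$ proportional to $e^{m_qY_q}\prod_i\varrho(\lambda_i)$, which is twice continuously differentiable and compactly supported. Thus $\int g\,(\ln g)''=\int g''-\int(g')^2/g\leq0$, and so
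\[
m_q\E_{q-1}Y_q''\leq\sum_ic_i^2\,\E_{q-1}\Bigl|\frac{d^2\ln\varrho}{dy^2}(\lambda_i)\Bigr| .
\]
The formulas for the first derivatives show that $|\partial Y_q/\partial\lambda_i|\leq1/m_j$. Hence the conditional density of $\lambda_i$ is at most $e^{\kappa}\varrho$. Since $\varrho\,|d^2\ln\varrho/dy^2|$ is bounded, the right-hand side is at most a constant times $\|c\|_2^2$. Combine this with~\eqref{eqn:hessian}.
\end{proof}

Lemma~\ref{lem:pinning} says nothing about the levels $q$ and $j$ themselves. We deal with this by grouping the levels at random, so that little happens at the level just after a cut.

\begin{proof}[Proof of Proposition~\ref{prop:decouple}]
We choose, in this order, numbers $\delta$, $A$, and $K$, then the types, then $\kappa$, and finally $N$.

\medskip\noindent\emph{Step 1: grouping the levels.}
Choose $\delta\in(0,1]$ with $4\delta\|\psi\|_\infty+\delta\|\psi\|_\infty^2\leq\eps/2$ for all $\psi\in\Psi$. Choose a positive integer $A$ with $\beta e^{-(A-1)\delta}\leq\delta$. For a positive integer $K$, put $D=AK$ and $m_j=\beta e^{(j-D)\delta/K}$. The \emph{coarse} exponents $\bar m_\ell=m_{\ell K}$, for $1\leq\ell\leq A$, do not depend on $K$.

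Choose \emph{cuts} $j_\ell$ uniformly in $\{\ell K,\ldots,(\ell+1)K-1\}$ for $0\leq\ell<A$, independently of each other and of everything else, and put $j_A=D$. Conditional expectations below are taken with the cuts and the indices $i_1,\ldots,i_d$ held fixed, while $\E$ averages over them as well.

Let $Z=\psi(\sigma_{i_1},\ldots,\sigma_{i_d})$, and let $Z_j$ be given by~\eqref{eqn:T} under $Q$. By Lemma~\ref{lem:basic}(\ref{it:tilt}), $Z_0=F(H+Z)-F(H)$. Define a coarse recursion by
\[
\bar Z_A=Z,\qquad\bar Z_{\ell-1}=\bar m_\ell^{-1}\ln\E_{j_{\ell-1}}e^{\bar m_\ell\bar Z_\ell}.
\]
If $j_{\ell-1}<j\leq j_\ell$, then $m_j/\bar m_\ell\in[e^{-\delta},e^\delta]$. Hence $|Z_{j_0}-\bar Z_0|\leq4\delta\|\psi\|_\infty$, by Lemma~\ref{lem:basic}(\ref{it:scale}). The exponents of the levels up to $j_0$ are at most $\delta$, so Hoeffding's lemma gives $0\leq Z_0-\E_0Z_{j_0}\leq\delta\|\psi\|_\infty^2$. Therefore
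\begin{equation}\label{eqn:coarse}
|\E Z_0-\E\bar Z_0|\leq\eps/2 .
\end{equation}

\medskip\noindent\emph{Step 2: the tree.}
Let $\bar\calK_A=\calS$, and let $\bar\calK_\ell$ be the space of probability measures on $\bar\calK_{\ell+1}$. Put $\nu_A(i)=\sigma_i$, and let $\nu_\ell(i)\in\bar\calK_\ell$ be the conditional law of $\nu_{\ell+1}(i)$ given $\calF_{j_\ell}$.

Given the cuts and $\calF_{j_0}$, define a tree with exponents $\bar m_1,\ldots,\bar m_A$ as follows. At level $0$, choose a uniform index $i$ and set $x_0=\nu_0(i)$. At level $\ell$, draw $x_\ell$ from the measure $x_{\ell-1}$. The output is $x_A\in\calS$. Each draw can be realized as a measurable function of the past and a uniform variable, so this is indeed a tree.

Define continuous functions $\psi_\ell$ on $\bar\calK_\ell^d$ by $\psi_A=\psi$ and
\[
\psi_{\ell-1}(x^1,\ldots,x^d)=\bar m_\ell^{-1}\ln\int e^{\bar m_\ell\psi_\ell}\,d(x^1\otimes\cdots\otimes x^d).
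\]
They do not depend on $K$. With $P_\ell=\psi_\ell(\nu_\ell(i_1),\ldots,\nu_\ell(i_d))$, we have $\E\,\T(\psi(X^1,\ldots,X^d))=\E P_0$. By~\eqref{eqn:coarse}, it suffices to arrange that $\E|\bar Z_0-P_0|\leq\eps/2$.

All the variables $\bar Z_\ell$ and $P_\ell$ are bounded by $\|\psi\|_\infty$, and $\bar Z_A=P_A$. So, with $C$ depending only on $\psi$ and the coarse exponents,
\begin{equation}\label{eqn:induct}
\E|\bar Z_{\ell-1}-P_{\ell-1}|\leq C\,\E|\bar Z_\ell-P_\ell|+C\,\E\bigl|\E_{j_{\ell-1}}e^{\bar m_\ell P_\ell}-e^{\bar m_\ell P_{\ell-1}}\bigr| .
\end{equation}
The last term compares two integrals of $e^{\bar m_\ell\psi_\ell}$. One is against the conditional joint law of $\nu_\ell(i_1),\ldots,\nu_\ell(i_d)$, and the other is against the product of its marginals. To control the difference, for $\chi\in C(\bar\calK_\ell)$ write $\chi_i=\chi(\nu_\ell(i))$ and put
\[
\Gamma(\ell,\chi)=\sup_c\ \E\Bigl|\frac1N\sum_ic_i\bigl(\chi_i-\E_{j_{\ell-1}}\chi_i\bigr)\Bigr| ,
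\]
where $c$ ranges over vectors in $[-1,1]^N$ determined by the cuts and $\calF_{j_{\ell-1}}$.

By the Stone--Weierstrass theorem, $e^{\bar m_\ell\psi_\ell}$ is a uniform limit of finite sums of products of $d$ continuous functions of one variable each. For such a product, the difference of the two integrals telescopes into $d$ terms. Each has the form $\E_{j_{\ell-1}}\bigl((\chi_i-\E_{j_{\ell-1}}\chi_i)B\bigr)$, where $i$ is one of the random indices, and $B$ is bounded and does not depend on that index. Take $c_i$ to be the sign of this term and average over $i$. This shows that its expected absolute value is at most $\|B\|_\infty\Gamma(\ell,\chi)$.

In view of~\eqref{eqn:induct}, there are thus a number $\eps'>0$ and a finite list of pairs $(\ell,\chi)$, both independent of $K$, such that it is enough to obtain $\Gamma(\ell,\chi)\leq6\eps'$ for every pair on the list.

\medskip\noindent\emph{Step 3: choice of $K$ and of the types.}
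Let $B$ be a bounded variable that does not depend on the cut $j_\ell$, where $\ell<A$. Martingale increments are orthogonal, so
\begin{equation}\label{eqn:increment}
\E\bigl|\E_{j_\ell+1}B-\E_{j_\ell}B\bigr|\leq\|B\|_\infty/\sqrt{K}.
\end{equation}
This applies to any continuous function of $\nu_{\ell+1}(i)$, which depends only on the later cuts.

Fix $(\ell,\chi)$ on the list, and put $q=j_{\ell-1}+1$ and $j=j_\ell+1$. If $\ell<A$, let $\nu^+_\ell(i)$ be the conditional law of $\nu_{\ell+1}(i)$ given $\calF_j$. If $\ell=A$, let $\nu^+_\ell(i)=\sigma_i$. Put $\phi_i=\E_{j-1}\chi(\nu^+_\ell(i))$.

For $\ell<A$, the function $\chi$ is a uniform limit of polynomials in finitely many integrals of continuous functions. So~\eqref{eqn:increment} shows that $\E|\chi(\nu_\ell^+(i))-\chi_i|\to0$ as $K\to\infty$, uniformly in $i$, $N$, $H$, and the perturbation. For $\ell=A$ this difference is zero. As $\chi_i$ is $\calF_{j-1}$-measurable, we can fix $K$ so large that, for the whole list,
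\begin{equation}\label{eqn:small}
\E|\chi_i-\phi_i|\leq\eps',\qquad\E|\E_q\chi_i-\E_{q-1}\chi_i|\leq\eps' .
\end{equation}

For fixed cuts, the tower property shows that $\nu_\ell^+(i)$ is obtained from $\mu_j(i)$ by taking barycenters, images under continuous maps, and Dirac masses. Hence $\chi(\nu_\ell^+(i))$ is a fixed continuous function of $\mu_j(i)$. By Lemma~\ref{lem:dense}, this function is within $\eps'$ of a linear combination of signatures of nonpositive probes $f$ of level $j$. Include all the resulting types $(q,j,f)$, for every pair on the list and every possible choice of cuts. There are finitely many of them. Then choose $\kappa$ so that $\E\|V\|_\infty\leq\eps$ under the untilted measure.

Finally, write
\[
\chi_i-\E_{q-1}\chi_i=(\chi_i-\phi_i)+(\phi_i-\E_q\phi_i)+\E_q(\phi_i-\chi_i)+(\E_q\chi_i-\E_{q-1}\chi_i).
\]
By Lemma~\ref{lem:pinning}, the second term contributes at most $2\eps'+O(N^{-1/2})$ to $\Gamma(\ell,\chi)$, uniformly in $H$. By~\eqref{eqn:small}, each of the other three contributes at most $\eps'$. Thus $\Gamma(\ell,\chi)\leq6\eps'$ for all large $N$.
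\end{proof}

\section{Matching bounds}\label{sec:bounds}
We begin with the upper bound, which needs no asymptotic assumption. The proof gradually replaces the symbols by independent points, each carrying a copy of $W$.

\begin{theorem}\label{th:upper}
For all $n$ and $k$ and every trial $\zeta$, with $\rho=2n/k^{3/2}$,
\[
\E\tR\leq k\bigl(\rho\Lambda(\zeta)+\Theta(\zeta)\bigr)+\sqrt{k}.
\]
\end{theorem}
\begin{proof}
Let $t=n/\sqrt{k}=\rho k/2$, and divide $[0,t]^2$ into cells of side $\eta=t/J$. Fix $\beta>0$ larger than all the exponents of $\zeta$, and take the weights of Theorem~\ref{th:cascade}. For $\tau\in[0,1]$, take independent match sets $M_1,M_2,\ldots$, their number being Poisson with mean $\tau k$. Take also an independent Poisson process of points $p$, of intensity $1-\tau$. For a staircase $\sigma$, let
\[
H_\tau(\sigma,\alpha)=-\sum_i\indic_{M_i\cap\sigma=\emptyset}-\sum_pW_p(\alpha)\indic_{p\notin\sigma},
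\qquad
\Phi(\tau)=\frac1\beta\,\E\ln\sum_{\sigma,\alpha}w_\alpha e^{\beta H_\tau(\sigma,\alpha)}.
\]
Let $\tR^\eta$ be the largest number of the original $k$ match sets that one staircase meets. A Poisson variable of mean $k$ differs from $k$ by at most $\sqrt{k}$ on average, and there are at most $4^J$ staircases. Hence
\begin{equation}\label{eqn:ends}
\Phi(1)\geq\E\tR^\eta-k-\sqrt{k},\qquad\Phi(0)\leq\T(L_t^\eta-O_t)+\beta^{-1}J\ln4 .
\end{equation}

Write $\langle\cdot\rangle$ for the average over independent samples $(\sigma^1,\alpha^1),(\sigma^2,\alpha^2),\ldots$ from the distribution proportional to $w_\alpha e^{\beta H_\tau}$. If $B=B(\sigma,\alpha)$ takes values in $\{0,1\}$, then
\begin{equation}\label{eqn:series}
\frac1\beta\ln\langle e^{-\beta B}\rangle=-\sum_{d\geq1}c_d\Bigl\langle\prod_{i=1}^dB(\sigma^i,\alpha^i)\Bigr\rangle,
\qquad c_d=\frac{(1-e^{-\beta})^d}{\beta d}.
\end{equation}
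Differentiating the Poisson probabilities gives, with a fresh match set $M$ and a fresh copy of $W$,
\[
\Phi'(\tau)=\frac k\beta\,\E\ln\bigl\langle e^{-\beta\indic_{M\cap\sigma=\emptyset}}\bigr\rangle-\frac1\beta\int_{[0,t]^2}\E\ln\bigl\langle e^{-\beta W(\alpha)\indic_{p\notin\sigma}}\bigr\rangle\,dp .
\]

Fix $d$ samples. Let $kx$ be the area of $E=\sigma^1\cup\cdots\cup\sigma^d$, and let $y=a\,\PP(S(\alpha^i)=1\text{ for some }i\leq d)$. Averaging over the fresh variables only,
\begin{equation}\label{eqn:moments}
\E\prod_iW(\alpha^i)=e^{-y},\qquad\E\prod_iW(\alpha^i)(1-S(\alpha^i))=e^{-y}(1-y/a).
\end{equation}
Write $M=X\times Y$, and let $|E_u|$ be the length of the vertical section of $E$ at $u$. Given $X$, the set $M$ misses $E$ with probability at least $\exp(-k^{-1/2}\sum_{u\in X}|E_u|)$. By Jensen's inequality, $\PP(M\cap E=\emptyset)\geq e^{-x}$. By convexity, $e^{-x}+xe^{-y}\geq(1+y)e^{-y}$. Therefore
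\[
\Phi'(\tau)\leq-\sum_dc_d\,\E\bigl\langle ke^{-x}-(t^2-kx)e^{-y}\bigr\rangle
\leq-\sum_dc_d\,\E\bigl\langle k(1+y)e^{-y}-t^2e^{-y}\bigr\rangle .
\]

If $B$ is a fresh copy of $W$ or of $W(1-S)$, then $\beta^{-1}\E\ln\langle e^{-\beta B(\alpha)}\rangle=\T(-B)$, by Theorem~\ref{th:cascade} and Lemma~\ref{lem:basic}(\ref{it:add}). So, by~\eqref{eqn:series}, \eqref{eqn:moments}, and~\eqref{eqn:Ot}, the last bound equals
\[
k\bigl((1+a)\T(-W)-a\T(-W(1-S))\bigr)-t^2\T(-W)=k(\Theta-1)-\T(-O_t).
\]
Integrating over $\tau$, using~\eqref{eqn:ends}, and letting $\beta\to\infty$, we obtain
\[
\E\tR^\eta\leq\T^*(L_t^\eta)+k\Theta+\sqrt{k}.
\]

Now let $J\to\infty$. Almost surely $\tR^\eta=\tR$ for all large $J$. Also, $|L_t^\eta-L_t|$ is at most the number of points, and it vanishes unless two points share a row or a column. This bound is known at level $0$ and its mean tends to $0$. Hence $\T^*(L^\eta_t)\to\T^*(L_t)$, which is at most $2t\Lambda=\rho k\Lambda$ by Lemma~\ref{lem:uniform}.
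\end{proof}

For the lower bound we first study an auxiliary model. Fix $\rho>0$, $\eta\leq1$, and $J\geq2$, and put
\[
b=J\eta,\qquad\gamma=2b/\rho,\qquad a=b^2/\gamma .
\]
Place $N$ squares of side $b$, called \emph{blocks}, consecutively along the diagonal, and let $\calS$ be the set of staircases of one block. A \emph{class} consists of a Poisson number, of mean $a$, of independent uniform points in the union of the blocks. Take a Poisson number, of mean $\gamma N$, of independent classes. For $\sigma\in\calS^N$, let $H_N(\sigma)$ be the number of classes that $\sigma$ meets.

\begin{lemma}\label{lem:cavity}
$\displaystyle\liminf_{N\to\infty}\frac1N\,\E\max_\sigma H_N(\sigma)\geq I\eqdef\inf_\zeta\bigl\{\T^*(L_b^\eta)+\gamma\Theta(\zeta)\bigr\}$.
\end{lemma}
\begin{proof}
We compare the models with $N$ and $N+1$ blocks. In the larger model, let $H$ be the part of $H_{N+1}$ due to the classes that avoid the last block. Put $p_d=e^{-a}a^d/d!$. The number of these classes of size $d\geq1$ is Poisson with mean
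\[
\gamma Np_d\Bigl(\frac{N}{N+1}\Bigr)^{d-1}\geq\gamma Np_d-\gamma(d-1)p_d .
\]
Hence we may couple the models so that $H_N\leq H+\psi^-$. Here $\psi^-$ counts the classes met in an independent extra family on the first $N$ blocks. For each $d\geq1$, that family has a Poisson number, of mean $\gamma(d-1)p_d$, of classes of size $d$.

Next consider the classes with exactly one point in the last block. Their number is Poisson with mean $b^2e^{-a/(N+1)}$, and each has a Poisson number, of mean $aN/(N+1)$, of further points. At the cost of altering $o(1)$ classes in expectation, we may replace these means by $b^2$ and $a$. For $\sigma\in\calS^N$, let $\psi^+$ be the maximum over $\sigma_{N+1}$ of the number of these classes that are met.

Each of $\psi^\pm$ has the form $\psi(\sigma_{i_1},\ldots,\sigma_{i_d})$ with independent uniform indices. The random function $\psi$ is determined by the sizes of the classes and by the cells that their points occupy within their blocks. It is independent of the indices and of $H$, and it takes countably many values. Its law does not depend on $N$, and $\E\|\psi\|_\infty<\infty$.

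Fix $\beta,\eps>0$. Choose a finite set $\Psi$ such that $\E(\|\psi\|_\infty\indic_{\psi\notin\Psi})\leq\eps$ for both signs, and apply Proposition~\ref{prop:decouple}. Put $F_N=\E F(H_N)$. Since $V\leq0$, we have $F_N\leq\E\max H_N$. By monotonicity,
\[
F_N\leq\E F(H+\psi^-).
\]
In the larger model, bound $V_{N+1}(\sigma_{N+1})$ from below by $-\|V_{N+1}\|_\infty$. By Lemma~\ref{lem:basic}(\ref{it:mono}) and~(\ref{it:add}), this term costs at most $\eps$. At level $D$, the average over $\sigma_{N+1}$ is at least its largest term divided by $|\calS|$. Thus
\[
F_{N+1}\geq\E F(H+\psi^+)-\beta^{-1}\ln|\calS|-\eps-o(1).
\]
Now condition on $H$, and replace the coordinates $\sigma_{i_1},\ldots,\sigma_{i_d}$ by independent copies of the tree given by Proposition~\ref{prop:decouple}. The same tree serves for both signs, and the error is at most $3\eps$ for each.

It remains to evaluate $\T(\psi^+)-\T(\psi^-)$ for a fixed tree, with the choice of $\psi$ revealed at level $0$. Let $\zeta$ be the trial with the exponents of the tree and parameter $a$, in which $s$ indicates that a uniform cell, chosen at level $0$, belongs to the staircase output by the tree.

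In $\psi^+$, the points in the last block form a Poisson process of intensity $1$. Such a point is open exactly when the rest of its class is missed. So $\psi^+$ equals the number of these points plus $L_b^\eta-O_b$. By~\eqref{eqn:Ot} and $b^2=\gamma a$,
\[
\T(\psi^+)=\T^*(L_b^\eta)+\gamma a\bigl(1+\T(-W)\bigr).
\]
For $\psi^-$, put $g_d=\T\bigl(1-\prod_{i\leq d}(1-S_i)\bigr)$, so that $g_0=0$. By additivity and the identity $dp_d=ap_{d-1}$,
\[
\T(\psi^-)=\gamma\sum_{d\geq0}(d-1)p_dg_d=\gamma a\bigl(1+\T(-W(1-S))\bigr)-\gamma\bigl(1+\T(-W)\bigr).
\]
The difference is $\T^*(L_b^\eta)+\gamma\Theta(\zeta)\geq I$. Consequently
\[
F_{N+1}-F_N\geq I-\beta^{-1}\ln|\calS|-7\eps-o(1).
\]
Sum over $N$, and recall that $\beta$ and $\eps$ were arbitrary.
\end{proof}

Within the blocks, a match set is almost a Poisson process. This transfers the bound to random sequences.

\begin{theorem}\label{th:lower}
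If $\rho>0$ is fixed, $k\to\infty$, and $n\geq\frac12\rho k\sqrt{k}$, then $\liminf\E\tR/k\geq r(\rho)$.
\end{theorem}
\begin{proof}
Let $N=\lfloor k/\gamma\rfloor$. The $N$ blocks fit in $[0,n/\sqrt{k}]^2$, and the intersections of the match sets with the blocks are all independent. With $\theta=b/\sqrt{k}$, each intersection is nonempty with probability $(1-e^{-\theta})^2$, and is a single uniform point with probability $\theta^2e^{-2\theta}$. Its total variation distance from a Poisson process of intensity $1/k$ on the block is therefore $O(k^{-3/2})$.

There are $O(k^2)$ such intersections. So, by altering $O(\sqrt{k})$ symbols in expectation, we may replace the match sets on the blocks by $k$ independent Poisson processes of intensity $1/k$. Their union has intensity $1$.

Given $\sigma\in\calS^N$, choose one point in $\sigma$ from each process that it meets, and then keep one chosen point per occupied cell. The result is a chain. By Lemma~\ref{lem:cells}, the number of points lost, maximized over $\sigma$, has expectation at most $6\eta bN$.

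Finally, we can pass to the model of Lemma~\ref{lem:cavity}, whose classes have intensity $1/(\gamma N)$, by adding, deleting, or altering another $O(\sqrt{k})$ classes in expectation. Hence
\[
\E\tR\geq\E\max H_N-6\eta bN-O(\sqrt{k}).
\]
By Lemmas~\ref{lem:cavity} and~\ref{lem:uniform}, and since $2b/\gamma=\rho$,
\[
\liminf_{k\to\infty}\frac{\E\tR}{k}\geq\frac{I-6\eta b}{\gamma}
\geq r(\rho)-\frac\rho2\left(6\eta+12\eta^{1/3}+\frac{C}{\eta}\sqrt{\frac{\ln J}{J}}\right).
\]
Let $J\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Theorem~\ref{th:upper} shows that $r$ is finite. Being an infimum of affine functions with slopes in $(0,1]$, it is concave, nondecreasing, and continuous. So Theorems~\ref{th:upper} and~\ref{th:lower} give $\E\tR/k\to r(\rho)$ whenever $2n/k^{3/2}\to\rho>0$. The first item now follows from Lemma~\ref{lem:poisson}. The second follows from Theorem~\ref{th:upper} and the same lemma.
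\end{proof}

\section{The threshold and explicit bounds}\label{sec:threshold}
To pass from almost all symbols to all of them, we need to know that a few missing symbols can be collected quickly.

\begin{lemma}\label{lem:finish}
Fix a set of at most $\eps k$ symbols. Read two independent infinite random sequences at equal speed, until the parts read have a common subsequence that is a permutation of this set. The expected length read is at most $112\sqrt{\eps}\,k\sqrt{k}$.
\end{lemma}
\begin{proof}
Suppose that $j$ symbols are still missing, and read the next $w=\lceil k/\sqrt{j}\rceil\leq k$ entries of each sequence. Let $Z$ be the number of pairs of new positions, one in each sequence, that carry the same missing symbol. Then $\E Z=w^2j/k^2\in[1,4]$, and
\[
\E Z^2\leq\E Z+(\E Z)^2+2w^3j/k^3\leq28 .
\]
So $Z>0$ with probability at least $1/28$, in which case we append one missing symbol. The expected total length is at most $\sum_{j\leq\eps k}56k/\sqrt{j}\leq112\sqrt{\eps}\,k\sqrt{k}$.
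\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
\emph{Trials of depth $0$.} Here $\T=\E$. Put $u=a\PP(S=1)$ and $q=e^{-u}$. The open points form a Poisson process of intensity $q$, so $\Lambda=\sqrt{q}$, while $\Theta=1-q-uq$. This gives the function $r_0$. In particular $r(\rho)\leq r_0(\rho)\leq\min\{\rho,1\}$.

\medskip\noindent
\emph{The upper bound in~\eqref{eqn:explicit}.} Put $u=\ln(1/q)$ and $m=\ln(1/(1-z))$. For $a>u$, take the trial of depth $1$ with exponent $m$ and $s=\indic_{\omega_1\leq u/a}$. Given level $0$, we have $W=1$ with probability $q_a=(1-u/a)^\pi$, and $q_a\to q$ in probability as $a\to\infty$. By bounded convergence,
\[
\Theta=1+\frac1m\E\ln(1-q_az)-\frac am\E\ln\Bigl(1+\frac ua\cdot\frac{q_az}{1-q_az}\Bigr)\ \longrightarrow\ 1-\frac{\ln(1+v)+uv}{m}.
\]
Under the tilt by $-O_t$, the open points form a Poisson process of intensity
\[
\bar q=\E\,\frac{q_a(1-z)}{1-q_az}\ \longrightarrow\ \frac{v(1-z)}{z}.
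\]
By Jensen's inequality, $\T^*(L_t)\leq m^{-1}\ln\E e^{mL_t}$, with the expectation taken under this tilt. Scaling and~\eqref{eqn:mgf} then give $\Lambda\leq2\sqrt{\bar q}\sinh(m/2)/m$, which tends to $\sqrt{vz}/m$. This proves the bound.

\medskip\noindent
\emph{The lower bound in~\eqref{eqn:explicit}.} By concavity, $r(\eps)/\eps$ increases to a limit $c\leq1$ as $\eps\downarrow0$. For $n=\lceil k^{5/4}\rceil$, Theorem~\ref{th:main} gives $\E R_n\leq2cn/\sqrt{k}+7\sqrt{k}$, whereas $\E R_n\sim2n/\sqrt{k}$ by~\cite{FK}. So $c=1$.

Suppose that $y=1-r(\rho)>0$. Take an optimal solution on the first $\frac12\rho k\sqrt{k}$ entries of each sequence. Restrict the next $\frac12\eps k\sqrt{k}$ entries to the $(y+o(1))k$ unused symbols. The restricted sequences are uniformly random, and with high probability they have length $(y+o(1))\frac12\eps k\sqrt{k}$. Applying Theorem~\ref{th:main} to them gives
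\[
r(\rho+\eps)\geq r(\rho)+y\,r(\eps/\sqrt{y}).
\]
Hence the right derivative of $r$ is at least $\sqrt{1-r}$. Integrating, $1-r(\rho)\leq(1-\rho/2)^2$ for $\rho\leq2$.

\medskip\noindent
\emph{The threshold.} By definition, $r(\rho)<1$ if and only if $\rho<\rho^*$. We have just shown that $r(2)=1$, so $\rho^*\leq2$. With $q=1/2$ and $z\to1$, the numerator in~\eqref{eqn:explicit} tends to $2\ln2-\rho$, so $\rho^*\geq2\ln2$.

If $\rho<\rho^*$, then $\PP(R_n=k)\to0$ by Theorem~\ref{th:main}. Let $\rho>\rho^*$ and $\eps>0$. With high probability, the first $\frac12\rho^*k\sqrt{k}$ entries yield a solution that misses at most $\eps k$ symbols. By Lemma~\ref{lem:finish} and Markov's inequality, the remaining entries fail to supply these symbols with probability at most $224\sqrt{\eps}/(\rho-\rho^*)+o(1)$. Since $\eps$ is arbitrary, $\PP(R_n=k)\to1$.

\medskip\noindent
\emph{The strict inequality.} Let $0<\rho<\rho^*$, so that $r(\rho)<1$. We may assume that $r_0(\rho)<1$. The function minimized in the definition of $r_0$ tends to $1$ as $q\to0$ and has positive derivative at $q=1$. So it has a minimizer $q=e^{-u}\in(0,1)$, at which $\rho=2u\sqrt{q}$. For this $q$, as $z\downarrow0$, the upper bound in~\eqref{eqn:explicit} equals
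\[
r_0(\rho)-\frac{qz}{2}\bigl(e^{-u}-1+u\bigr)+O(z^2).
\]
Since $e^{-u}>1-u$, it is smaller than $r_0(\rho)$ for small $z$.
\end{proof}

\end{document}
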